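# A Simple Three-Round Procedure for Gap Closing in Whole Genome Shotgun Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel, Alon, Apaydin, Fortnow and Kasif modeled gap closing by multiplex PCR as the problem of learning a hidden matching on $n$ chemicals. They gave a randomized algorithm with seven rounds and $n\log n/(2\ln 2)+n+o(n)$ expected tests. We give a short, self-contained proof of a stronger bound in the same model, where tests are error-free and may involve any subset of the chemicals. Our algorithm is always correct, takes three rounds, and makes at most $0.5n\log n+O(n\sqrt{\log n})$ tests in expectation. The constant $0.5$ is optimal. The analysis of the algorithm needs only Markov's inequality and the union bound.

## 1. Introduction

A shotgun assembly usually leaves a genome in several pieces whose order and orientation are unknown. One can design a primer for each end of each piece, and two primers yield a PCR product when they face each other across a gap. Multiplex PCR, as used by Tettelin et al. [7], examines many primers in one tube. The goal is to pair up the primers using few tubes and few parallel rounds of experiments.

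Beigel et al. [4] formalized this problem and showed that it requires $0.5n\log n-O(n)$ tests. They attained the constant $0.5$ with a serial algorithm. Their main result is a seven-round algorithm with constant $1/(2\ln2)\approx0.72$. It builds about $\sqrt{\log n}$ partitions, each by a two-level procedure, and tests all pairs of the resulting parts. These tests are dependent, and the estimate needed to handle them is deferred to a final version.

The closest later work is that of Alon, Beigel, Kasif, Rudich and Sudakov [2], who obtain the same leading constant in two rounds by testing the lines of randomly labeled projective planes. That approach needs planes of suitable order, hence a fact about the distribution of primes. It also needs an asymptotically sharp estimate of the probability that a line reacts. In both papers the leading term is spent on ruling out pairs by negative tests, so those tests must be designed and analyzed with care.

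In this paper we make that step so cheap that a crude analysis suffices. Color the chemicals at random with $k$ colors. A color class receives about a $1/k^2$ fraction of the reacting pairs, so all the classes together receive about a $1/k$ fraction. Independent random pools locate these pairs with $O((n\log n)/k)$ tests, which is a lower-order term as $k$ grows. We then cut each class into two parts, neither of which reacts, and finish by binary search. No design is constructed and no constant is optimized.

The tools are known. Reaction-free subsets and parallel binary search both appear in [4]. Ruling out candidates by independent random pools is standard in group testing, and the one-pool estimate in Lemma 3 is that of Angluin and Chen [3] (see also [1, Lemma 1]). Abasi and Bshouty [1] also read reaction-free sets off the surviving pairs and search within them. A cheap random splitting followed by a search that pays the leading term was used in ordinary group testing by Damaschke and Muhammad [6]. For matchings, Chang et al. [5] give another adaptive algorithm with constant $0.5$. Our contribution is to confine the random pools to a few color classes. We know of no earlier algorithm that attains $0.5$ in a bounded number of rounds.

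We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## 2. Learning a Matching

We use the model of [4]. Let $S=\{0,\dots,n-1\}$ be a set of chemicals. An unknown collection of disjoint pairs, called *matches*, forms the *matching*. It is fixed in advance and need not cover $S$. A set containing no match is *matchless*.

A *test* may be applied to any subset of $S$. It is negative if the subset is matchless and positive otherwise. The tests of a *round* are all chosen before any of their outcomes is seen. The *work* is the total number of tests. All probabilities refer to the random choices of the algorithm.

## 3. Parallel Matching-Finding Algorithm

Put
$$k=\lceil\sqrt{\log n}\,\rceil,\qquad d=n/k^2 .$$
Since $d\sim n/\log n$, all sufficiently large $n$ satisfy
$$d\ge16\qquad\text{and}\qquad k(\sqrt e/2)^d\le \frac1{2n}.$$
We assume these inequalities. For the finitely many other values of $n$, test all pairs.

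**Lemma 1 (Coloring).** *Give each chemical one of $k$ colors, uniformly and independently. With probability at least $1-1/(2n)$, every color class contains at most $d$ matches.*

**Proof:** Let $X$ count the matches inside a given class. There are at most $n/2$ matches. Being disjoint, they fall inside the class independently, each with probability $1/k^2$. Hence
$$\mathbb E\,2^X\le(1+1/k^2)^{n/2}\le e^{d/2}.$$
Markov's inequality gives $\Pr[X>d]\le(\sqrt e/2)^d$. Sum over the $k$ classes. ∎

### 3.1. Finding a Multipartite Matching

**Lemma 2 (Search).** *Given a partition of $S$ into matchless sets $P_1,\dots,P_r$, we can find the matching in two rounds with work at most $rn+(n/2)\lceil\log n\rceil$.*

**Proof:** In the first round, test $\{v\}\cup P_j$ for all $i<j$ and all $v\in P_i$. This takes at most $rn$ tests. Such a test is positive exactly when $v$ has a partner in $P_j$, so there is one positive test per match.

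In the second round, for each positive pair $(v,j)$ and each of the $\lceil\log n\rceil$ bit positions $b$, test
$$\{v\}\cup\{w\in P_j:\text{ bit $b$ of $w$ is }1\}.$$
The outcomes are the binary digits of the partner of $v$. ∎

### 3.2. Partitioning into Few Matchless Subsets

The procedure in Figure 1 supplies the partition in one round.

> **Step 1:** Color $S$ as in Lemma 1.
>
> **Step 2:** In each color class, test $t=\lceil24d\ln n\rceil$ independent random pools. A pool includes each member of the class independently with probability $p=1/(2\sqrt d)$.
>
> **Step 3:** Call a pair of chemicals of the same color *suspect* if no negative pool contains both. If the suspect pairs are disjoint, split each class into at most two parts so that every suspect pair is separated. Otherwise, split $S$ into singletons.

*Figure 1: Procedure Split*

**Lemma 3 (Splitting).** *Procedure Split always returns a partition into matchless sets. With probability at least $1-1/n$, it has at most $2k$ parts.*

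**Proof:** A negative pool contains no match, so every match inside a class is suspect. This proves the first claim. For the second, it suffices to show that with probability at least $1-1/n$ every suspect pair is a match, since matches are disjoint.

Fix a coloring in which every class contains at most $d$ matches. Let $u,v$ be two chemicals of the same color that do not form a match. A pool from their class contains both with probability $p^2$. Condition on this event. At most two matches touch $u$ or $v$, and each lies in the pool with probability at most $p$. Every other match in the class lies in the pool with probability $p^2$. The pool is therefore positive with conditional probability at most
$$2p+dp^2\le\tfrac14+\tfrac14=\tfrac12 .$$

Thus each of the $t$ pools, independently, is a negative pool containing $u$ and $v$ with probability at least $p^2/2=1/(8d)$. So the pair is suspect with probability at most $e^{-t/(8d)}\le n^{-3}$. Summing over fewer than $n^2/2$ pairs gives at most $1/(2n)$. By Lemma 1, the colorings we excluded add at most another $1/(2n)$. ∎

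### 3.3. Combining the Two Procedures

**Theorem 4.** *There is a randomized three-round algorithm that, for every matching on $n$ chemicals, always finds the matching and has expected work at most*
$$0.5\,n\log n+O\!\left(n\sqrt{\log n}\right).$$

**Proof:** Run Procedure Split and apply Lemma 2 to its output. Split makes $kt\le(24n\ln n)/k+k$ tests. The number $r$ of parts never exceeds $n$, so Lemma 3 gives $\mathbb E\,r\le2k+1$. The expected work is at most
$$\frac{24n\ln n}{k}+k+(2k+1)n+\frac n2\lceil\log n\rceil
=0.5\,n\log n+O\!\left(n\sqrt{\log n}\right).\qquad∎$$

Since $0.5<1/(2\ln2)$, this is below $n\log n/(2\ln2)$ for all large $n$. Theorem 4 therefore implies the seven-round bound $n\log n/(2\ln 2)+n+o(n)$ of [4], including its lower-order terms.

## 4. Lower Bound

For completeness we give the counting argument of [4], in a form that covers expected work.

**Proposition 5.** *Any randomized algorithm that always finds the matching has expected work at least $0.5n\log n-O(n)$ on some matching, however many rounds it uses.*

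**Proof:** Let $h=\lfloor n/2\rfloor$, and consider the $h!$ perfect matchings between two fixed disjoint sets of $h$ chemicals. Fix the random choices of the algorithm. Each matching $M$ produces a binary string of outcomes, of length $\ell_M$. The outcomes determine when the algorithm stops and what it outputs, so the string of one matching is never a prefix of the string of another.

Hence $\sum_M2^{-\ell_M}\le1$, since a random infinite binary string begins with at most one of these strings. By convexity, the average of $\ell_M$ is at least
$$\log h!\ge h\log(h/e)=0.5n\log n-O(n).$$
Averaging over the random choices shows that some $M$ has at least this expected work. ∎

## 5. Discussion

Beigel et al. asked whether their constant $1/(2\ln 2)$ can be lowered. Theorem 4 and Proposition 5 show that, for algorithms that are always correct, the best constant is $0.5$ as soon as three rounds are allowed. The result is asymptotic. The parameters were chosen to keep the proof short, and we claim no saving at laboratory values of $n$. Two questions are left open here.

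- Can the constant $0.5$ be attained in two rounds? The algorithm of [2] uses one round fewer than ours, at a larger constant.
- Does an equally simple procedure work with small tubes? The model does not limit the size of a test, and ours contain up to about $n/\sqrt{\log n}$ chemicals, whereas the parallel algorithm of [4] uses tests of size $O(\sqrt n)$.
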